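# Well-posed estimation of convolutional autoregressive models with unknown stationary noise

Claude

*Autonomous unpublished manuscript*

**Keywords:** Functional time series; Inverse problems; Minimax rates; Sieve estimation

## Abstract

Estimating a functional autoregressive operator is in general an ill-posed problem. We show that it is well posed when the operators are convolutions, the noise is spatially stationary, and the observation window in $\mathbb R^d$ is centrally symmetric. The Fisher information then dominates the squared Hilbert–Schmidt norm, with a constant free of the noise covariance. For fully observed functions and sub-Gaussian noise whose unknown spectral density obeys a tail condition, we construct an estimator with squared risk $O(T^{-2\beta/(2\beta+d)})$ when the convolution functions have Sobolev smoothness $\beta>1$. The condition admits Matérn, squared exponential and band-limited noise. If $\beta>d/2+1$, every bounded linear functional of the operators is estimated at rate $\sqrt T$, with the optimal variance of the Gaussian model with known covariance. For Matérn noise these requirements weaken to $\beta>0$ and $\beta>d/2$. On smooth windows with $d\ge2$, the risk bound is of minimax order for Gaussian Matérn noise of every smoothness.

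## 1. Introduction

Yield curves, volatility curves and meteorological fields are functions observed repeatedly over time. The standard model for such data is the functional autoregressive (FAR) model of Bosq (2000). Fitting it requires the inversion of a compact covariance operator, and this difficulty shapes its theory. Rates for the autoregressive operator rest on conditions that tie it to the spectrum of the covariance (Caponera and Panaretos, 2022). The principal component estimator has no nondegenerate limit in norm (Mas, 2007). Mas and Roche (2026) obtained minimax rates for prediction, again in terms of that spectrum.

Liu et al. (2016) proposed the convolutional FAR (CFAR) model, in which each operator is a convolution on an interval. Its spatial counterpart is the integro-difference model (Wikle and Cressie, 1999). Their theory assumes Ornstein–Uhlenbeck (O–U) noise with given parameters, and their procedure needs a parametric noise family. They found that the variance of a spline estimator with $k$ basis functions is $O(k/T)$, the order that arises when nothing has to be inverted. This raises a question: is the absence of ill-posedness a peculiarity of O–U noise, or a property of the model?

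Related results do not settle it. For isotropic models on a sphere, the operators and the noise covariance share their eigenfunctions, and the problem splits into scalar autoregressions (Caponera and Marinucci, 2021). A boundary destroys this structure. In regression with white output noise, learning a convolution kernel is ill posed, and the rates depend on the smoothness of the inputs (Zhang et al., 2025; Wang et al., 2026).

This article shows that well-posedness is a property of the model, and makes three contributions. First, we prove an information inequality for every stationary noise on a centrally symmetric window. It rests on the fact that reflection turns a convolution into its adjoint and leaves a stationary covariance unchanged. Second, under tail and smoothness conditions, we construct an estimator that realizes this information without a model for the noise. It attains the rate of direct nonparametric regression, adapts to the smoothness, and is efficient for linear functionals. Third, we show that on smooth windows of dimension at least two, this rate is minimax for Gaussian Matérn noise of every order.

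Section 2 presents the model and the information inequality. Section 3 defines the estimator, and Section 4 gives its properties. Proofs are in the Appendix.

We use the following notation. The norm $\|\cdot\|$ is the Hilbert norm of a vector or the Hilbert–Schmidt norm of an operator, and $\|\cdot\|_{op}$ is the operator norm. We write $x\otimes y$ for the map $z\mapsto\langle y,z\rangle x$, and $C+\lambda$ for $C+\lambda I$. Inequalities between operators refer to quadratic forms. The Fourier transform is $\mathcal F$, and
$$\|\phi\|_\beta^2=\int_{\mathbb R^d}(1+|\omega|)^{2\beta}|\mathcal F\phi(\omega)|^2d\omega .$$
The letter $c$ denotes positive constants free of $T$.

## 2. CFAR models with unknown noise

Let $D\subset\mathbb R^d$ be a nonempty bounded open set and $\mathbf H=L_2(D)$. Except in Section 4.4, we assume $D=-D$. After a translation, this covers intervals, boxes and ellipsoids. For $s\in D$, put $(A_\phi x)(s)=\int_D\phi(s-u)x(u)\,du$. The CFAR($p$) model is
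$$X_t=\sum_{i=1}^pA_{\phi_i}X_{t-i}+\varepsilon_t=AZ_t+\varepsilon_t, \tag{1}$$
where $A=(A_{\phi_1},\dots,A_{\phi_p})$ and $Z_t=(X_{t-1},\dots,X_{t-p})$. The functions $\phi_i$ need not be even. We have
$$\|A_\phi\|^2=\int\phi^2(x)v(x)\,dx,\qquad v(x)=\operatorname{vol}\{D\cap(D+x)\}.$$
For a unit interval, $v(x)=(1-|x|)_+$. The $p$-tuples of convolutions with finite norm form a closed subspace $\mathcal S$ of the Hilbert–Schmidt operators from $\mathbf H^p$ to $\mathbf H$.

Define $\Psi_0=I$, $\Psi_j=0$ for $j<0$, and $\Psi_j=\sum_iA_{\phi_i}\Psi_{j-i}$ for $j>0$. Let $(Jx)(s)=x(-s)$. Fix $K,\chi\ge1$ and $0<\kappa<1$.

**(C1)** $\|A\|\le K$ and $\|\Psi_j\|_{op}\le K\kappa^j$ for all $j\ge0$.

**(C2)** The $\varepsilon_t$ are i.i.d. and centered, with an injective trace class covariance $C$, and $E e^{\langle x,\varepsilon_t\rangle}\le e^{K^2\langle Cx,x\rangle/2}$ for all $x\in\mathbf H$.

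**(C3)** $JCJ\le\chi C$.

We observe $X_{1-p},\dots,X_T$ from the stationary solution $X_t=\sum_j\Psi_j\varepsilon_{t-j}$. Every spatially stationary noise satisfies (C3) with $\chi=1$.

Explicit rates need one further condition. For an even integrable $f\ge0$, let $C_f$ be the operator on $\mathbf H$ with kernel $(2\pi)^{-d}\int e^{i\omega\cdot(s-u)}f(\omega)d\omega$. Put
$$\tau(r)=\int_{|\omega|>r}f(\omega)\,d\omega,\qquad m(r)=\operatorname*{ess\,inf}_{|\omega|\le r}f(\omega).$$

**(C4)** For some $M\ge1$ and some $f$ bounded away from zero near the origin, $M^{-1}C_f\le C\le MC_f$ and $\tau(Mr)\le Mr^dm(r)$ for all $r\ge1$.

Condition (C4) implies (C3) with $\chi=M^2$. We set $d'=d$ if $f(\omega)\ge c(1+|\omega|)^{-a}$ for some $a$, and $d'=d+2$ otherwise.

**Remark 1.** Condition (C4) places no limit on how fast $f$ decays. It holds in each of these cases:

- Matérn type noise of order $\alpha>d/2$, meaning that $C$ is comparable to $C_f$ with $f\asymp(1+|\omega|)^{-2\alpha}$;
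- $f\asymp\exp(-|\omega|^a)$ with $a>0$;
- any compactly supported $f$ bounded away from zero near the origin.

O–U noise is of Matérn type with $d=\alpha=1$. So is the heteroscedastic noise $w(s)\varepsilon_t(s)$ of Liu et al. (2016), if $w$ is Lipschitz and bounded away from zero. Indeed, multiplication by $w$ is an isomorphism of the reproducing kernel space $H^1$.

Let $G=\operatorname{Cov}(Z_t)$. For $\Delta\in\mathcal S$ and $\lambda>0$, define
$$\mathcal I(\Delta)=\|C^{-1/2}\Delta G^{1/2}\|^2\in[0,\infty],\qquad \mathcal I_\lambda(\Delta)=\|(C+\lambda)^{-1/2}\Delta(G+\lambda)^{1/2}\|^2,$$
$$B_\lambda(\Delta)=\lambda\|(C+\lambda)^{-1/2}\Delta\|^2 .$$
Under Gaussian noise, $\mathcal I(\Delta)$ is the Fisher information per observation in the direction $\Delta$. Since $C$ is injective, $B_\lambda(\Delta)\downarrow0$ as $\lambda\downarrow0$.

**Theorem 1.** *Assume (C1)–(C3). There is a constant $\theta$, depending only on $p$, $K$ and $\chi$, such that*
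$$\|\Delta\|^2\le\theta\,\mathcal I_\lambda(\Delta)\quad\text{and}\quad\|\Delta\|^2\le\theta\,\mathcal I(\Delta)$$
*for all $\Delta\in\mathcal S$ and $\lambda>0$. If $p=1$, one may take $\theta=\chi$.*

**Remark 2.** No such inequality holds for unrestricted FAR(1) models. If $e_j$ are the eigenfunctions of $C$, then $e_1\otimes e_j$ has norm one, while its information tends to zero as $j\to\infty$.

## 3. Estimation

### 3.1. Weights

Let $h=\log T$, $R=\lceil h\rceil$ and $n=\lfloor T/h^2\rfloor$. Split $\{1,\dots,T\}$ into consecutive blocks $I_0,\dots,I_R$ of sizes $n_j$, where $n_j=n$ for $j\ne1$. Thus $n_1/T\to1$.

Put $Y_t=(X_t,Z_t)$. Let $\widehat\Gamma_j$, $\widehat G_j$, $\widehat Q_j$ and $\widehat H_j$ be the averages over $I_j$ of $Y_t\otimes Y_t$, $Z_t\otimes Z_t$, $X_t\otimes Z_t$ and $X_t\otimes X_t$, respectively. With $\ell(\mu)=\log(T+1/\mu)$, define $\hat\mu$ by
$$\ell(\hat\mu)\operatorname{tr}\{\widehat\Gamma_0(\widehat\Gamma_0+\hat\mu)^{-1}\}=T/h^8. \tag{2}$$
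The left side decreases from $\infty$ to $0$, unless $\widehat\Gamma_0=0$, in which case we set $\hat\mu=1$. From now on,
$$\lambda=h\hat\mu,\qquad \widehat C=\widehat H_0-\widehat Q_0(\widehat G_0+\hat\mu)^{-1}\widehat Q_0^*+\lambda .$$

### 3.2. Generalized least squares in reverse time

Let $\Pi$ be the orthogonal projection onto $\mathcal S$. For $F\in\mathcal S$, define
$$\mathcal M_jF=\Pi\{\widehat C^{-1}F(\widehat G_j+\lambda)\},\qquad U_j(F)=F+\mathcal M_0^{-1}\{\Pi(\widehat C^{-1}\widehat Q_j)-\mathcal M_jF\}.$$
Each $\mathcal M_j$ is self-adjoint, positive and invertible on $\mathcal S$. The map $U_j$ is one step towards the ridge generalized least squares fit on block $j$. Our first-stage estimator is
$$\widehat A=U_1\circ U_2\circ\cdots\circ U_R\circ U_0(0). \tag{3}$$

After the initial fit, the blocks are visited backwards in time. This makes the stochastic error a martingale. The device is adapted from reverse experience replay (Kowshik et al., 2021), and is related to the decorrelation method of Deshpande et al. (2018).

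### 3.3. Determination of the sieve dimension

Consider piecewise polynomials of a fixed degree on the dyadic partitions of a cube containing $D-D$. They generate nested subspaces $\mathcal S_k\subset\mathcal S$, indexed by their dimensions, with orthogonal projections $P_k$. Let $\widehat A_k$ be the projection of $P_k\widehat A$ onto the ball of radius $h$. For a constant $\varpi$, let $\hat k$ minimize
$$\varpi k/T-\|P_k\widehat A\|^2$$
over the available dimensions $k\le T$.

## 4. Theoretical properties

### 4.1. Reduction to direct observation

Let $\Gamma=\operatorname{Cov}(Y_t)$ and $N(\mu)=\operatorname{tr}\{\Gamma(\Gamma+\mu)^{-1}\}$. Define $\mu_T$ by $\ell(\mu_T)N(\mu_T)=T/h^{10}$.

**Theorem 2.** *Assume (C1)–(C3). There are numbers $\theta_T\to\theta$ and $T_0$, depending only on $p,K,\kappa,\chi$ and $C$, with the following property. For $T\ge T_0$, on an event $\mathcal E$ of probability at least $1-T^{-2}$,*
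$$\widehat A=A+T^{-1/2}\xi+b,\qquad \|b\|^2\le c\,\theta\{hB_{\mu_T}(A)+T^{-2}\}.$$
*Here $\xi$ is a random element of $\mathcal S$ such that, for every $W\in\mathcal S$,*
$$E\langle W,\xi\rangle^2\le\theta_T\|W\|^2,\qquad Ee^{\langle W,\xi\rangle}\le e^{K^2\theta_T\|W\|^2/2}. \tag{4}$$

For CFAR(1) with stationary noise, $\theta=1$. The variance of the stochastic error is then asymptotically no larger, in any direction, than that of white noise of level $T^{-1/2}$.

### 4.2. Convergence rates and central limit theorem

Let $\Theta_\beta$ be the set of $A$ that satisfy (C1) and $\max_i\|\phi_i\|_\beta\le K$. The noise law is held fixed as $T\to\infty$, and the degree of the sieve is at least $\beta$.

**Theorem 3.** *Assume (C2)–(C4). Let $\beta>1$, or let $\beta>0$ if $d'=d$. Uniformly in $A\in\Theta_\beta$ and $k$,*
$$E\|\widehat A_k-A\|^2\le\|A-P_kA\|^2+\{\theta+o(1)\}\frac kT+o\big(T^{-2\beta/(2\beta+d)}\big). \tag{5}$$
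*If $k\asymp T^{d/(2\beta+d)}$, or if $k=\hat k$ with $\varpi\ge64K^2\theta$, then*
$$\limsup_{T\to\infty}\ T^{2\beta/(2\beta+d)}\sup_{A\in\Theta_\beta}E\|\widehat A_k-A\|^2\le c^*,$$
*where $c^*<\infty$ depends on the noise only through $K$ and $\chi$.*

For twice differentiable convolution functions on an interval, the bias and variance bounds of Liu et al. (2016) balance at a pointwise squared error of order $T^{-1/2}$. Theorem 3 gives an integrated squared error of order $T^{-4/5}$. It does so even for band-limited noise, whose paths are entire functions.

For $W\in\mathcal S$, define
$$\sigma^2(W)=\sup_{\Delta\in\mathcal S}\{2\langle W,\Delta\rangle-\mathcal I(\Delta)\}.$$
This is the Cramér–Rao bound for $\langle W,A\rangle$ when $A$ varies in $\mathcal S$ and the noise is Gaussian with known covariance. By Theorem 1, $\sigma^2(W)\le\theta\|W\|^2$.

**Theorem 4.** *Assume (C2)–(C4), and let $A\in\Theta_\beta$ with $\beta>d'/2$. For every $W\in\mathcal S$,*
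$$\sqrt T\,\langle W,\widehat A-A\rangle\xrightarrow{d}\mathcal N\big(0,\sigma^2(W)\big),\qquad \langle W,\mathcal M_0^{-1}W\rangle\xrightarrow{P}\sigma^2(W).$$

No smoothness is required of $W$, and there is no bias term. When $\sigma^2(W)>0$, the theorem yields asymptotically exact confidence intervals.

### 4.3. Lower bounds

**Theorem 5.** *Let the noise be Gaussian and of Matérn type of order $\alpha>d/2$, with known covariance. Suppose that either*

*(a) $d\ge2$ and $D$ has a $C^\infty$ boundary, or*

*(b) $D$ is convex and $\alpha\le(d+1)/2$.*

*Then for every $\beta>0$,*
$$\liminf_{T\to\infty}\ T^{2\beta/(2\beta+d)}\inf_{\widetilde A}\sup_{A\in\Theta_\beta}E\|\widetilde A-A\|^2>0,$$
*where the infimum is over all estimators.*

On a disc, for example, the minimax risk has order $T^{-\beta/(\beta+1)}$ for every Matérn order, whether or not the covariance is known. Case (b) includes O–U noise on an interval.

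### 4.4. Windows without symmetry

For first order models with Matérn type noise, the rate persists on any window. The loss becomes local, and the constant depends on the noise.

**Theorem 6.** *Let $D$ be any nonempty bounded open set, $p=1$ and $\beta>0$. Assume (C2) with noise of Matérn type. For each compact $\Omega\subset D-D$, there is an estimator $\hat\phi$, not depending on the noise law, with*
$$\sup_{A\in\Theta_\beta}E\int_\Omega(\hat\phi-\phi_1)^2=O\big(T^{-2\beta/(2\beta+d)}\big).$$

**Remark 3.** All results concern fully observed functions, so they do not cover the grid design of Liu et al. (2016). The logarithmic factors in Section 3 were chosen for the proofs and are not recommendations for moderate samples. We do not claim that the rate is optimal outside the cases of Theorem 5.

## Appendix

Throughout, $T$ is sufficiently large, $\delta=h^{-2}$, $\varrho=\sup_{s\in D}|s|$ and $e_\omega(s)=e^{i\omega\cdot s}$.

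**Proof of Theorem 1.** Here $\lambda>0$ is arbitrary. For an operator $F$ on $\mathbf H$, put $[F]=\|(C+\lambda)^{-1/2}F(C+\lambda)^{1/2}\|$.

The operator $\bar C=(C+JCJ)/2+\lambda$ commutes with $J$. Hence there is an orthonormal basis with $\bar Ce_a=c_ae_a$ and $Je_a=\pm e_a$. Condition (C3) also gives $C\le\chi JCJ$, so
$$\tfrac12(1+\chi^{-1})(C+\lambda)\le\bar C\le\tfrac12(1+\chi)(C+\lambda).$$
Writing $F_{ab}=\langle e_a,Fe_b\rangle$, we obtain
$$\sum_{a,b}\frac{c_b}{c_a}F_{ab}^2\le\chi[F]^2. \tag{A.1}$$
If $F$ is a convolution, a change of variables shows that $JFJ=F^*$, and hence $F_{ab}^2=F_{ba}^2$. The left side of (A.1) then equals
$$\sum_{a,b}\frac12\Big(\frac{c_b}{c_a}+\frac{c_a}{c_b}\Big)F_{ab}^2\ge\|F\|^2 .$$
For $p=1$ we have $G\ge C$, and the first inequality follows with $\theta=\chi$.

For general $p$, let $\mathcal LF$ retain the entries of $F$ with $c_b\ge c_a$. Then $\|\mathcal LF\|\le\min\{\|F\|,\sqrt\chi\,[F]\}$ for every $F$, and $\|F\|\le\sqrt2\|\mathcal LF\|$ for convolutions.

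Let $\boldsymbol\Psi=(\Psi_{j-i})_{i,j\le p}$, so that $\|\boldsymbol\Psi\|_{op}\le pK$. The vector $Z_t$ is the sum of $\boldsymbol\Psi(\varepsilon_{t-1},\dots,\varepsilon_{t-p})$ and an independent term. Therefore
$$G+\lambda\ge(pK)^{-2}\,\boldsymbol\Psi\operatorname{diag}(C+\lambda)\boldsymbol\Psi^* .$$
It follows that $F_j=\Delta_j+\sum_{i<j}\Delta_i\Psi_{j-i}$ satisfies $[F_j]\le pK\,\mathcal I_\lambda(\Delta)^{1/2}$. Consequently
$$\|\Delta_j\|\le\sqrt2\|\mathcal L\Delta_j\|\le\sqrt2\Big\{pK\sqrt{\chi\mathcal I_\lambda(\Delta)}+K\sum_{i<j}\|\Delta_i\|\Big\}.$$
Induction on $j$ proves the first inequality. The second follows from $\mathcal I_\lambda\le\mathcal I+B_\lambda$ on letting $\lambda\downarrow0$. ∎

**Lemma 1.** *Assume (C1) and (C2), and define $\mu_*$ by $\ell(\mu_*)N(\mu_*)=8T/h^8$. With probability at least $1-T^{-3}$, we have $\mu_*\le\hat\mu\le\mu_T$ and*
$$-\delta(\Gamma+\mu_*)\le\widehat\Gamma_j-\Gamma\le\delta(\Gamma+\mu_*),\qquad 0\le j\le R. \tag{A.2}$$

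**Proof.** Write $N=N(\mu_*)$. Since $N(\mu)\le\operatorname{tr}\Gamma/\mu$, we have $\mu_*\le\mu_T\le T^{-1/2}\le\|C\|_{op}$. Hence $1/2\le N\le T$.

We have $Y_t=\sum_{j\ge0}\Phi_j\varepsilon_{t-j}$ with $\|\Phi_j\|_{op}\le c\kappa^j$. Put $y_t=(\Gamma+\mu_*)^{-1/2}Y_t$, and let $y_t'$ retain the terms with $j<L=\lceil c_1\ell(\mu_*)\rceil$. For $c_1$ large, $E\|y_t-y_t'\|^2\le T^{-10}$. The expected trace norm of $y_t\otimes y_t-y_t'\otimes y_t'$ is then at most $2T^{-9/2}$. By Markov's inequality, replacing $y_t$ by $y'_t$ changes every block covariance, and its mean, by at most $1/T$ in trace norm, outside an event of probability $o(T^{-3})$.

Split each block into residue classes modulo $L$. Within a class the $y_t'$ are i.i.d. and sub-Gaussian in the sense of (C2). Their covariance has operator norm at most one and trace at most $N$. Since $LN\le cT/h^8$, each class has size $n'\ge h^6N/c$.

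For such vectors, Theorem 9 of Koltchinskii and Lounici (2017) bounds the operator norm error of the sample covariance by
$$c\big\{\sqrt{(N+x)/n'}+(N+x)/n'\big\}$$
with probability at least $1-e^{-x}$, for $x\ge1$. With $x=5h$ the bound is $O(h^{-5/2})=o(\delta)$. A union bound over the at most $T$ classes proves (A.2).

For the bounds on $\hat\mu$, note that any vector $y$ that is sub-Gaussian in this sense satisfies
$$E\exp\{\|y\|^2/(cE\|y\|^2)\}\le2. \tag{A.3}$$
This follows by expanding $y$ in the eigenbasis of its covariance and using convexity. In particular $E\|y\|^4\le c(E\|y\|^2)^2$.

The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's bound now show that a class mean of $\|y_t'\|^2$ falls below half its expectation with probability at most $e^{-n'/c}$. Thus $\operatorname{tr}\{\widehat\Gamma_0(\Gamma+\mu_*)^{-1}\}\ge N/4$ with probability $1-o(T^{-3})$. By (A.2), the left side of (2) at $\mu_*$ then exceeds $T/h^8$, so $\hat\mu\ge\mu_*$.

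Finally, apply (A.3) to $(\Gamma+\mu_T)^{-1/2}Y_t$ and use convexity over $t\in I_0$. This gives $\operatorname{tr}\{\widehat\Gamma_0(\Gamma+\mu_T)^{-1}\}\le chN(\mu_T)$ with probability at least $1-2T^{-4}$. By (A.2), the left side of (2) at $\mu_T$ is $O(T/h^9)$, so $\hat\mu\le\mu_T$. ∎

**Proof of Theorem 2.** *Step 1: the weights.* Suppose that $\hat\mu\ge\mu_*$ and that (A.2) holds for $j=0$. The Schur complement formula gives
$$\langle(\widehat C-\lambda+\hat\mu)x,x\rangle=\min_{a\in\mathbf H^p}\langle(\widehat\Gamma_0+\hat\mu)(x,-a),(x,-a)\rangle .$$
With $\Gamma$ in place of $\widehat\Gamma_0$, the form being minimized is
$$\langle Cx,x\rangle+\|G^{1/2}(A^*x-a)\|^2+\hat\mu(\|x\|^2+\|a\|^2).$$
Its minimum exceeds $\langle(C+\hat\mu)x,x\rangle$ by an amount between $0$ and $K^2\hat\mu\|x\|^2$. Hence
$$(1-\delta)(C+\lambda)\le\widehat C\le(1+\delta)(1+K^2/h)(C+\lambda). \tag{A.4}$$

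Put $\|\Delta\|_{\mathcal M}^2=\langle\mathcal M_0\Delta,\Delta\rangle=\|\widehat C^{-1/2}\Delta(\widehat G_0+\lambda)^{1/2}\|^2$. By (A.2), (A.4) and Theorem 1, uniformly in $\Delta\in\mathcal S$,
$$\|\Delta\|_{\mathcal M}^2=\{1+O(1/h)\}\mathcal I_\lambda(\Delta),\qquad \|\Delta\|^2\le\{\theta+o(1)\}\|\Delta\|_{\mathcal M}^2. \tag{A.5}$$
For any Hilbert–Schmidt $F$, write $\mathcal TF=\mathcal M_0^{-1}\Pi(\widehat C^{-1}F)$. By duality and the Cauchy–Schwarz inequality,
$$\|\mathcal TF\|_{\mathcal M}=\sup_{\|\Delta\|_{\mathcal M}=1}\langle\widehat C^{-1}F,\Delta\rangle\le2\|(C+\lambda)^{-1/2}F(G+\lambda)^{-1/2}\|. \tag{A.6}$$
The operator $\mathcal R_j=I-\mathcal M_0^{-1}\mathcal M_j$ is self-adjoint for $\|\cdot\|_{\mathcal M}$. If (A.2) also holds for block $j$, its norm is at most $3\delta$.

*Step 2: the decomposition.* Let $S_j$ be the average of $\varepsilon_t\otimes Z_t$ over $I_j$. Since $\widehat Q_j=A\widehat G_j+S_j$,
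$$U_j(F)-A=\mathcal R_j(F-A)+\mathcal TS_j-\lambda\mathcal TA .$$
As $\mathcal R_0=0$, iterating in (3) gives
$$\widehat A-A=\sum_{j=1}^R\mathcal R_1\cdots\mathcal R_{j-1}\mathcal TS_j+b, \tag{A.7}$$
$$b=\mathcal R_1\cdots\mathcal R_R\mathcal TS_0-\lambda\sum_{j=1}^{R+1}\mathcal R_1\cdots\mathcal R_{j-1}\mathcal TA .$$

Orthogonality of martingale differences gives
$$E\|(C+\mu_*)^{-1/2}S_0(G+\mu_*)^{-1/2}\|^2\le N(\mu_*)^2/n\le T^2.$$
Let $\mathcal E$ be the event that this norm is at most $T^3$ and that the conclusions of Lemma 1 hold. Then $P(\mathcal E)\ge1-T^{-2}$.

On $\mathcal E$, (A.6) bounds the first term of $b$ by $2(3\delta)^RT^3\le1/T$ in $\|\cdot\|_{\mathcal M}$. It bounds the second by $4B_\lambda(A)^{1/2}$. Since $B_\lambda\le hB_{\mu_T}$, the bound on $\|b\|$ follows from (A.5).

*Step 3: the martingale.* For $t\in I_j$ with $j\ge1$, let $\iota_t$ be the indicator of the following event: $\hat\mu\ge\mu_*$, (A.2) holds for blocks $0,\dots,j-1$, and
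$$n_j^{-1}\sum_{t'\in I_j,\ t'\le t}Z_{t'}\otimes Z_{t'}\le(1+\delta)(G+\lambda).$$
It is determined at time $t-1$ and equals one on $\mathcal E$. Define $\xi$ as $\sqrt T$ times the sum in (A.7), with each $\varepsilon_t$ in $S_j$ replaced by $\iota_t\varepsilon_t$. Self-adjointness of the $\mathcal R_j$ gives
$$\langle W,\xi\rangle=\sum_{j=1}^R\frac{\sqrt T}{n_j}\sum_{t\in I_j}\iota_t\langle\widehat C^{-1}V_jZ_t,\varepsilon_t\rangle,\qquad V_j=\mathcal R_{j-1}\cdots\mathcal R_1\mathcal M_0^{-1}W. \tag{A.8}$$

The weight $V_j$ depends only on blocks before $I_j$, so (A.8) is a martingale sum. By (A.4) and the definition of $\iota_t$, the conditional variances in block $j$ either all vanish or add up to at most
$$\{1+O(\delta)\}\frac T{n_j}\|V_j\|_{\mathcal M}^2\le\{\theta+o(1)\}\frac T{n_j}(3\delta)^{2j-2}\|W\|^2. \tag{A.9}$$
Here we used $\|V_1\|_{\mathcal M}=\sup_\Delta\langle W,\Delta\rangle/\|\Delta\|_{\mathcal M}$ and (A.5).

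Now $T/n_1\to1$, and the blocks $j\ge2$ together contribute $O(h^{-2})\|W\|^2$. The total conditional variance is therefore at most $\theta_T\|W\|^2$, with a deterministic $\theta_T\to\theta$. Successive conditioning and (C2) give (4). ∎

**Lemma 2.** *Assume (C2) and (C4). There is $\varsigma\in(0,1]$ such that $\sup_{A\in\Theta_\beta}B_{\mu_T}(A)=O(T^{-\gamma})$ whenever*
$$0<\gamma<2\beta/\max(d',2\beta-\varsigma).$$

**Proof.** *Step 1: the spectral tail.* For $\rho\ge1$, (C4) gives
$$\tau(M\rho)\le M\rho^dm(\rho)\le c\{\tau(\rho/2)-\tau(M\rho)\}.$$
Thus $\tau(M\rho)\le\frac c{1+c}\tau(\rho/2)$. By iteration, there is $\varsigma\in(0,1]$ with
$$\tau(Mr)\le c(\rho/r)^\varsigma\rho^dm(\rho),\qquad1\le\rho\le r. \tag{A.10}$$

*Step 2: band-limited functions.* For $g\in L_2(\mathbb R^d)$, put $\|g\|_{(\mu)}^2=\mu\|(C_f+\mu)^{-1/2}(g|_D)\|^2$. This is at most $\|g\|_{L_2(D)}^2$. Moreover,
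$$\|(C_f+\mu)^{-1/2}(g|_D)\|^2=\sup_{x\in\mathbf H}\{2\langle g,x\rangle-\langle(C_f+\mu)x,x\rangle\}\le(2\pi)^{-d}\int\frac{|\mathcal Fg|^2}{f+\mu}, \tag{A.11}$$
as one sees by enlarging the supremum to $L_2(\mathbb R^d)$.

Let $\|g\|_{L_2(\mathbb R^d)}\le1$, with $\mathcal Fg$ supported in $\{|\omega|\le\rho\}$ and $1\le\rho\le T$. We claim that, for some $c_2$,
$$\|g\|_{(\mu)}^2\le c\{T^{-4}+\mu/\tilde m(\rho)\},\qquad\tilde m(\rho)=\max\{m(\rho),e^{-c_2\rho h^2}\}. \tag{A.12}$$
The bound $\mu/m(\rho)$ is immediate from (A.11).

For the other bound, let $g_q$ be the Taylor polynomial of $g$ at zero of degree $q=\lceil e^2\varrho\rho+(d+2)h\rceil$. Since $\|\mathcal Fg\|_{L_1}\le c\rho^{d/2}$, its error on $D$ is at most $c\rho^{d/2}e^{-q}\le cT^{-2}$. The absolute values of its coefficients sum to at most $c\rho^{d/2}e^{d\rho}$. With $\eta=T^{-2}$, put
$$\psi(x)=\prod_{i=1}^d\Big(\frac{\sin\eta x_i}{\eta x_i}\Big)^{q+1}.$$
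On $D$ we have $|1-\psi|\le cq\eta^2$, so $\|g-g_q\psi\|_{L_2(D)}\le cT^{-2}$. Also
$$\|g_q\psi\|_{L_2(\mathbb R^d)}\le c\rho^{d/2}e^{d\rho}\eta^{-q-d/2}\le e^{c\rho h^2}.$$
The spectrum of $g_q\psi$ lies in a ball of radius $O(1/T)$, on which $f$ is bounded below. Applying (A.11) to $g_q\psi$ proves (A.12).

*Step 3: the bias.* Choose $a$ with $\gamma/(2\beta)<a<1/\max(d',2\beta-\varsigma)$, and note that $a\beta<1$. Let $r\asymp T^a$ be a power of two, and put
$$\mu=\min_{\rho=1,2,4,\dots,r}\tilde m(\rho)(\rho/r)^{2\beta}.$$
Decompose $\phi_i(\cdot-u)$ into dyadic frequency bands. The band ending at $\rho\le r$ has $L_2$ norm $O(\rho^{-\beta})$, and the part above $r$ has norm $O(r^{-\beta})$. By (A.12), $\|\phi_i(\cdot-u)\|_{(\mu)}\le chr^{-\beta}$. Therefore
$$B_\mu(A)\le c\sum_i\int_D\|\phi_i(\cdot-u)\|_{(\mu)}^2du\le ch^2r^{-2\beta}=O(T^{-\gamma}).$$
It remains to show that $\mu_T\le\mu$.

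*Step 4: the effective dimension.* For any finite-dimensional subspace $\mathcal V$,
$$N(\mu)\le\dim\mathcal V+E\operatorname{dist}(Y_t,\mathcal V)^2/\mu .$$
Write $\ell=\ell(\mu)$. Let $\mathcal P$ be the polynomials of degree at most $q=\lceil e^2\varrho Mr+\ell\rceil$. Taylor's formula gives $\operatorname{dist}(e_\omega,\mathcal P)\le ce^{-q}$ for $|\omega|\le Mr$. Since $C\le MC_f$,
$$E\operatorname{dist}(\varepsilon_t,\mathcal P)^2\le c\{e^{-2q}+\tau(Mr)\}.$$
Take $\mathcal V=\sum_{j<L}\Phi_j\mathcal P$, with $L=O(\ell)$ so large that $\kappa^{2L}\le\mu$. Then
$$N(\mu)\le c\ell(r+\ell)^d+c\tau(Mr)/\mu .$$

Let $\rho$ attain the minimum defining $\mu$. By (A.10), $\tau(Mr)/\mu\le c\rho^d(r/\rho)^{2\beta-\varsigma}$. In all cases $\ell\le c\rho h^2$, and $\ell\le ch$ when $d'=d$. Hence
$$\ell N(\mu)\le h^c\{r^{d'}+\rho^{d'}(r/\rho)^{2\beta-\varsigma}\}\le2h^cr^{\max(d',2\beta-\varsigma)}\le T/h^{10}.$$
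Thus $\mu_T\le\mu$. ∎

**Proof of Theorem 3.** The assumption on $\beta$ says that $2\beta+d>d'$. By Theorem 2 and Lemma 2, $\|b\|^2=O(T^{-\gamma})$ on $\mathcal E$ for some $\gamma>2\beta/(2\beta+d)$. On $\mathcal E$,
$$\|\widehat A_k-A\|^2\le\|A-P_kA\|^2+(1+h^{-1})\|P_k\xi\|^2/T+(1+h)\|b\|^2 .$$
By (4), $E\|P_k\xi\|^2\le\theta_Tk$. The complement of $\mathcal E$ contributes at most $(h+K)^2T^{-2}$. This proves (5). The standard approximation bound $\|A-P_kA\|\le ck^{-\beta/d}$ gives the rate for deterministic $k$.

For $\hat k$ we follow the usual model selection argument (Birgé and Massart, 2001). Take $k\asymp T^{d/(2\beta+d)}$, and put $\widetilde A=P_{\hat k}\widehat A$, $k'=\max(k,\hat k)$ and $s^2=2K^2\theta$. The definition of $\hat k$ gives
$$\|\widetilde A-A\|^2\le\|P_kA-A\|^2+2\|P_{k'}(\widehat A-A)\|\,\|\widetilde A-P_kA\|+\varpi(k-\hat k)/T .$$
Use $2xy\le4x^2+y^2/4$, $k-\hat k\le2k-k'$ and $\varpi\ge32s^2$. On $\mathcal E$ this yields
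$$\tfrac12\|\widetilde A-A\|^2\le\tfrac32\|P_kA-A\|^2+\frac{2\varpi k}T+8\|b\|^2+\frac8T\sum_j\big(\|P_j\xi\|^2-4s^2j\big)_+ ,$$
where $j$ runs over the sieve dimensions.

Apply (4) with $W=g/(\sqrt2s)$ and average over a standard normal $g\in\mathcal S_j$. This gives $E\exp\{\|P_j\xi\|^2/(4s^2)\}\le2^{j/2}$. The last sum therefore has expectation at most $4s^2\sum_j2^{j/2}e^{-j}<\infty$, and the rate follows. ∎

**Proof of Theorem 4.** By Lemma 2 and $2\beta>d'$, we have $\sqrt T\|b\|\to0$ on $\mathcal E$. By (A.9), the blocks $j\ge2$ are negligible. It suffices to study
$$n_1^{-1/2}\sum_{t\in I_1}\langle\widehat C^{-1}V_1Z_t,\varepsilon_t\rangle,\qquad V_1=\mathcal M_0^{-1}W. \tag{A.13}$$
Write $\sigma^2=\sigma^2(W)$, and recall that $\lambda\le hT^{-1/2}$ on $\mathcal E$.

The form $\mathcal I$ is the increasing limit of the bounded forms $\|(C+a)^{-1/2}\Delta G^{1/2}\|^2$ as $a\downarrow0$. It is therefore closed, and it is coercive by Theorem 1. The Riesz theorem provides $\Delta_*\in\mathcal S$ with $\langle W,\Delta_*\rangle=\mathcal I(\Delta_*)=\sigma^2$.

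The maximizers of $2\langle W,\Delta\rangle-\mathcal I_a(\Delta)$ are bounded as $a\downarrow0$, again by Theorem 1. Along a subsequence converging weakly to $\Delta$, the lower limit of their $\mathcal I_a$ values is at least each of the bounded forms above at $\Delta$, hence at least $\mathcal I(\Delta)$. The upper limit of the maxima is thus at most $\sigma^2$. By (A.5),
$$\|V_1\|_{\mathcal M}^2=\sup_\Delta\{2\langle W,\Delta\rangle-\|\Delta\|_{\mathcal M}^2\}\le\sigma^2+o_P(1). \tag{A.14}$$

Put $a_t=C^{1/2}\widehat C^{-1}V_1Z_t$ and $a_t^*=C^{-1/2}\Delta_*Z_t$, and let a bar denote an average over $I_1$. By (A.2), (A.4) and the ergodic theorem,
$$\overline{\|a_t\|^2}\le\{1+o_P(1)\}\|V_1\|_{\mathcal M}^2,\qquad\overline{\|a_t^*\|^2}\xrightarrow{P}\sigma^2. \tag{A.15}$$
Moreover,
$$\overline{\langle a_t,a_t^*\rangle}=\langle\mathcal M_1V_1,\Delta_*\rangle-\lambda\langle\widehat C^{-1}V_1,\Delta_*\rangle .$$
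On $\mathcal E$ we have $\|\Delta_*\|_{\mathcal M}^2\le2(\sigma^2+\|\Delta_*\|^2)$, so the first term is $\langle W,\Delta_*\rangle+O(\delta)$. The second is at most $2\|V_1\|_{\mathcal M}B_\lambda(\Delta_*)^{1/2}$ in absolute value, which tends to zero. Together with (A.14) and (A.15), this gives $\overline{\|a_t-a_t^*\|^2}\to0$ in probability.

Define $\langle a_t^*,C^{-1/2}\varepsilon_t\rangle$ by its $L_2$-convergent expansion in the eigenbasis of $C$. The difference between (A.13) and $n_1^{-1/2}\sum_{I_1}\langle a_t^*,C^{-1/2}\varepsilon_t\rangle$ is a martingale sum with total conditional variance $\overline{\|a_t-a_t^*\|^2}$. It is therefore $o_P(1)$. The new summands are stationary ergodic martingale differences with variance $\sigma^2$, so their normalized sum is asymptotically $\mathcal N(0,\sigma^2)$ (Billingsley, 1961).

Finally, $\overline{\|a_t\|^2}\to\sigma^2$ in probability. With (A.14) and (A.15), this shows that $\langle W,\mathcal M_0^{-1}W\rangle=\|V_1\|_{\mathcal M}^2\to\sigma^2$ in probability. ∎

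**Proof of Theorem 5.** Take a unit vector $e$ and a point $x_0$ with $v(x_0)>0$. Take $\psi\in C_c^\infty(\mathbb R^d)$ equal to one on a cube of side $2\pi/a_0$ about $x_0$, on which $v$ is bounded below. In case (a) these choices are specified further below. Put
$$r=T^{1/(2\beta+d)},\qquad\eta^2=c_0/T,\qquad\Lambda=\{\nu\in a_0\mathbb Z^d:|\nu-re|\le r/16\}.$$
For $w\in\{0,1\}^\Lambda$, let $\phi_2=\dots=\phi_p=0$ and
$$\phi_1(x)=\phi^w(x)=\eta\,\psi(x)\sum_{\nu\in\Lambda}w_\nu\cos(\nu\cdot x).$$

The cosines are orthogonal on the cube, so $\|A_{\phi^w}-A_{\phi^{w'}}\|^2\ge c\eta^2\sum_\nu|w_\nu-w'_\nu|$. For every $q$,
$$|\mathcal F\phi^w(\zeta)|\le c_q\eta\{1+\operatorname{dist}(\zeta,\Lambda\cup-\Lambda)\}^{-q}. \tag{A.16}$$
Hence $\|\phi^w\|_a^2\le c\eta^2r^{2a+d}$ for each fixed $a\ge0$. For small $c_0$ and large $T$, all these models belong to $\Theta_\beta$.

We claim that $F_w=C^{-1/2}A_{\phi^w}C^{1/2}$ satisfies
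$$\|F_w\|^2\le c\eta^2r^d. \tag{A.17}$$
Let $\mu\downarrow0$ in (A.11) and use $C\le MC_f$. This gives
$$\|F_w\|^2\le c\int f(\omega)\|\tilde g_\omega\|_\alpha^2\,d\omega,$$
where $\tilde g_\omega$ is any function agreeing on $D$ with $g_\omega=\phi^w*(1_De_\omega)$.

By Plancherel's theorem, $\int\|g_\omega\|_\alpha^2d\omega=c\|\phi^w\|_\alpha^2$. Since $f\le cr^{-2\alpha}$ for $|\omega|>r/16$, these frequencies contribute at most $c\eta^2r^d$. Now let $|\omega|\le r/16$.

*Case (b).* Convexity gives $\|1_D(\cdot+y)-1_D\|^2\le c|y|$. Averaging over $|y|\le1/r$ and applying Plancherel's theorem yields $\int_{|\zeta|>r/4}|\mathcal F1_D|^2\le c/r$. We have $\mathcal Fg_\omega(\zeta)=\mathcal F\phi^w(\zeta)\,\mathcal F1_D(\zeta-\omega)$. Splitting at $|\zeta|=r/2$ and using (A.16), we obtain
$$\|g_\omega\|_\alpha^2\le c\eta^2r^{2\alpha-1}\le c\eta^2r^d .$$

*Case (a).* Choose $z\in\partial D$ with $|z|=\varrho$, and take $e\perp z$. Then $e$ is tangent to $\partial D$ at $-z$. On a neighborhood $O$ of $-z$, there is a smooth vector field $V$, tangent to $\partial D$, with $V\cdot e\ge1/2$ and $|V|\le2$.

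Take $x_0=2z'$, with $z'\in D$ close to $z$, and let $\psi$ be supported within a small distance $\epsilon$ of $2z$. Suppose that $|s|\le\varrho+\epsilon$, $u\in\bar D$ and $s-u\in\operatorname{supp}\psi$. Then $|u+2z|\le\varrho+2\epsilon$, and the parallelogram law gives $|u+z|^2\le2\epsilon(\varrho+\epsilon)$. For small $\epsilon$, all such $u$ lie in a compact subset of $O$.

The function $g_\omega(s)$ is a combination of the $O(r^d)$ terms
$$e^{\pm i\nu\cdot s}\int_D\psi(s-u)e^{i\zeta\cdot u}du,\qquad\zeta=\omega\mp\nu,$$
and $|V\cdot\zeta|\ge r/4$ on $O$. Integrate by parts using $e^{i\zeta\cdot u}=(iV\cdot\zeta)^{-1}V\cdot\nabla e^{i\zeta\cdot u}$. Because $V$ is tangent to the boundary, no boundary term appears, and each repetition gains a factor $1/r$.

Thus every derivative of $g_\omega$ is $O(\eta r^{-q})$ on $\{|s|\le\varrho+\epsilon\}$, for every $q$. Multiplying by a fixed cutoff gives $\|\tilde g_\omega\|_\alpha\le c\eta$. This proves (A.17) in both cases.

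For large $T$ we have $\|F_w\|^2\le1/2$. The covariance of $X_t$ is $C^{1/2}(I+\Upsilon)C^{1/2}$, where $\Upsilon=\sum_{j\ge1}F_w^jF_w^{*j}$ and $\operatorname{tr}\Upsilon\le2\|F_w\|^2\le1$.

Consider the Kullback–Leibler divergence from the model $w=0$. The first observation contributes at most $\frac12\operatorname{tr}\Upsilon$. Each transition contributes $\frac12\|F_w(I+\Upsilon)^{1/2}\|^2$. The total is at most $(T+p)\|F_w\|^2\le cc_0|\Lambda|$.

The Varshamov–Gilbert bound supplies $2^{|\Lambda|/8}$ vectors $w$, including zero, at mutual Hamming distance at least $|\Lambda|/8$. For small $c_0$, Fano's inequality (Tsybakov, 2009, Theorem 2.5) bounds the minimax risk below by a multiple of $\eta^2|\Lambda|\asymp T^{-2\beta/(2\beta+d)}$. ∎

**Proof of Theorem 6.** Enlarge $\Omega$ to a finite union of closed dyadic cubes in $D-D$. Choose $0\le\psi\in C_c^\infty(D)$ such that $w(x)=\int\psi(u+x)\psi(u)du$ is positive on $\Omega$. For $g\in L_2(\mathbb R^d)$, let $W$ have kernel $\psi(s)g(s-u)\psi(u)$. Since $G\ge C$,
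$$\int g\phi w=\langle W,A_\phi\rangle\le\|(C+\lambda)^{1/2}W(C+\lambda)^{-1/2}\|\;\mathcal I_\lambda(A_\phi)^{1/2}.$$
Uniformly in $\lambda$, we have $\{f(\zeta)+\lambda\}/\{f(\omega)+\lambda\}\le c(1+|\zeta+\omega|)^{2\alpha}$. By (A.11), the square of the first factor is therefore at most
$$c\iint(1+|\zeta+\omega|)^{2\alpha}|\mathcal FW(\zeta,\omega)|^2d\zeta\,d\omega=c\int g^2(x)\|\psi(\cdot+x)\psi\|_\alpha^2\,dx\le c\|g\|^2 .$$
Hence $\int_\Omega\phi^2\le c\,\mathcal I_\lambda(A_\phi)$.

Lemmas 1 and 2 do not use the symmetry of $D$. The proof of Theorem 2 uses it only in the second relation of (A.5), which we replace by the inequality just proved. That proof then bounds the convolution function of $b$ in $L_2(\Omega)$. It also shows that the integral of the convolution function of $\xi$ against any unit vector of $L_2(\Omega)$ has bounded variance.

Project the convolution function of $\widehat A$ onto piecewise polynomials in $L_2(\Omega)$, and then onto the ball of radius $h$. The argument for (5) completes the proof. ∎
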